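\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Grid-Uniform Copulas and Least Squares Adjustments: Exact Posterior Simulation in High Dimensions for Concentrated Dirichlet Priors and Nearly Balanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A grid-uniform copula with $m$ equal intervals in each of $d$ coordinates has $m^d$ cell probabilities, tied together by $p=d(m-1)+1$ linear constraints. We study the conjugate prior obtained by conditioning a Dirichlet process with uniform base measure and precision $\alpha$ on these constraints. When $\alpha$ exceeds an absolute constant times $p^2$ and the data are nearly balanced, we simulate the posterior distribution exactly, with an expected number of real arithmetic operations that is polynomial in $\alpha$, $d$, $m$ and the sample size. The simulated copula is stored implicitly, and can be sampled from or evaluated to any precision. Near balance holds for ranks when $m$ divides the sample size, and with probability $1-O(p/\alpha)$ for a sample from any copula. Listing all the cell probabilities takes one convex optimization and a bounded expected number of $p\times p$ matrix computations and passes over the grid. This last result also covers the flat prior on every sufficiently large grid, and gives exactly uniform $m\times m$ doubly stochastic matrices in $O(m^3)$ expected operations.
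\end{abstract}

\section{Introduction}

A continuous multivariate distribution is determined by its marginals and by its copula, a distribution on $[0,1]^d$ whose coordinates are uniform (Sklar, 1959). A flexible Bayesian model for dependence therefore needs a prior on a large class of distributions with uniform marginals. Without that restriction, the Dirichlet process offers conjugacy, exact posterior simulation, and a predictive rule that works in any dimension. Our interest is in keeping these three properties when the restriction is imposed.

Guillotte and Perron (2012) placed flat and Jeffreys priors on bivariate copulas parameterized by doubly stochastic matrices, and used Markov chain Monte Carlo (MCMC). Ning and Shephard (2018) obtained conjugate simulation from a P\'olya tree, but their draws are not copulas. Kuschinski and Jara (2021) worked with grid-uniform copulas in any dimension, explored by a Markov chain of rectangle exchanges. With $m$ intervals per coordinate this chain updates $m^d$ parameters, and they report using it up to $d=6$. They close by asking for marginal versions of the model, with the cell probabilities integrated out, as a remedy for the curse of dimensionality.

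Constrained Dirichlet distributions have also been treated by MCMC outside the copula literature (Kessler et al., 2015; Bornn et al., 2019). Chatterjee et al. (2010) sampled uniform doubly stochastic matrices with a $2\times2$ Gibbs sampler, asked for its running time, and suggested that the corresponding posteriors should resemble Dirichlet distributions. General samplers for log-concave densities and polytopes (Lov\'asz and Vempala, 2007; Gu et al., 2026) have a cost polynomial in the number of cells, as does the recent exact sampler for two-way integer tables (OpenAI, 2026). For a copula, that number is exponential in $d$. Moreover, a symmetric Dirichlet prior is log-concave only when it carries the weight of at least $m^d$ observations.

In this paper we give an exact marginal version of the model for a symmetric Dirichlet prior whose weight need only be of order $d^2m^2$. For nearly balanced data, its expected cost is polynomial in $d$, $m$, the prior weight and the sample size (Theorem~\ref{marginal}). We draw independent gamma variables, correct their marginals with the least squares adjustment of Deming and Stephan (1940), and apply a rejection step. Transforming an unconditional draw and then reweighting it is the old idea of conditional Monte Carlo (see Lindqvist and Taraldsen, 2005). The new ingredient is that, for this particular transformation and a modified gamma proposal, the adjusted density is at least a constant times the posterior density at \emph{every} point of the parameter space.

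Section 2 defines the model and bounds its normalizing constant. Section 3 proves the main inequality and constructs the algorithms. Section 4 shows that a polynomial sample size suffices for estimation, and compares the method with rectangle exchanges. Section 5 discusses limitations.

\section{Conjugate priors for grid-uniform copulas}

\subsection{Definition}

Let $d,m\ge2$, and let $\rho$ be the equally spaced grid that divides $[0,1]^d$ into $N=m^d$ cells $B_i$, indexed by $i\in\{1,\ldots,m\}^d$. Set $p=d(m-1)+1$. Let $v_i\in\{0,1\}^p$ consist of a $1$ followed by the indicators of $i_j=k$, for $j\le d$ and $k<m$, and let $\bar v=N^{-1}\sum_iv_i$. A distribution $C$ that is uniform within each cell is a copula precisely when its cell probabilities $c_i=C(B_i)$ satisfy
\begin{equation}\label{constraints}
\sum_ic_iv_i=\bar v .
\end{equation}

\begin{definition}{\bf (Conjugate prior)}
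The conjugate prior with precision $\alpha$ has density proportional to $\prod_ic_i^{\alpha/N-1}$ on the positive solutions of (\ref{constraints}).
\end{definition}

This is the law of the cell probabilities of a Dirichlet process with uniform base measure, conditioned on (\ref{constraints}). The flat prior is the case $\alpha=N$. Given $n$ observations in $[0,1]^d$, of which $n_i$ fall in $B_i$, the posterior density is proportional to
$$
\prod_ic_i^{a_i-1},\qquad a_i=\alpha/N+n_i,\qquad A=\sum_ia_i=\alpha+n .
$$
We work under one of the following conditions, where $K_0$ is a sufficiently large absolute constant:
$$
\text{(A)}\quad\alpha\ge K_0p^2,\qquad\qquad\text{(B)}\quad\alpha\ge N\ge K_0 .
$$
The prior is proper in both cases, by Lemma~\ref{constant} below. Bernoulli's inequality gives $p^2\le4N$, so $p^2/\alpha\le4$ in both cases. All constants implied by $O(\cdot)$ are absolute. We use real arithmetic, with unit cost for arithmetic operations, comparisons, standard functions, and draws from standard univariate distributions.

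\subsection{Nearly balanced data}

Let $\hat c$ maximize $\sum_ia_i\log c_i$ subject to (\ref{constraints}). By the Lagrange conditions, $\hat c$ is the unique positive solution of (\ref{constraints}) of the form $\hat c_i=a_i/w_i$ with $w_i=\lambda\cdot v_i$ and $\lambda\in\mathbb R^p$.

\begin{definition}{\bf (Near balance)}
The data are nearly balanced if $A/2\le w_i\le3A/2$ for every cell.
\end{definition}

If each interval of each coordinate contains $n/m$ observations, then $w_i=A$. This covers $n=0$. It also covers untied data replaced by their normalized ranks $(\text{rank}-1/2)/n$, when $m$ divides $n$.

Let $\Omega_0=N^{-1}\sum_iv_iv_i^T$. The numbers $v_i^T\Omega_0^{-1}v_i$ average to $p$ and are equal by symmetry, so
\begin{equation}\label{lev0}
v_i^T\Omega_0^{-1}v_i=p .
\end{equation}

\begin{lemma}\label{balance}
Under (A) or (B), an i.i.d. sample of any size from any copula $C_*$ is nearly balanced with probability $1-O(p/\alpha)$.
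\end{lemma}

\noindent{\sc Proof:} Set $\bar a_i=Ea_i$, $\bar g_i=(\sum_j\bar a_jv_jv_j^T)^{-1/2}v_i$ and $l=p/\alpha$. Then $|\bar g_i|^2\le l$ by (\ref{lev0}). Since $C_*$ is a copula, $\sum_i\bar a_iv_i=A\bar v$. Hence a stationary point $\hat\theta$ of
$$
J(\theta)=\sum_i\{\bar a_i\,\theta\cdot\bar g_i-a_i\log(1+\theta\cdot\bar g_i)\}
$$
gives $w_i=A(1+\hat\theta\cdot\bar g_i)$. Let $\bar M=\sum_ia_i\bar g_i\bar g_i^T$, and suppose that for some $\theta_0$,
\begin{equation}\label{newton}
\bar M\succeq I/2,\qquad\max_i|\theta_0\cdot\bar g_i|\le1/4,\qquad\sqrt l\,|\nabla J(\theta_0)|<1/36 .
\end{equation}
On the ball of radius $1/(4\sqrt l)$ around $\theta_0$ we have $|\theta\cdot\bar g_i|\le1/2$ and $\nabla^2J\succeq(2/9)I$. Thus $J>J(\theta_0)$ on its boundary. The ball contains a stationary point, and the data are nearly balanced.

It remains to check (\ref{newton}). The vector $s=\sum_i(a_i-\bar a_i)\bar g_i$ is a sum of i.i.d. centered vectors of length at most $2\sqrt l$, and its covariance is at most $I$. Therefore $E|s|^2\le p$ and $\operatorname{var}|s|^2\le2p+4pl$. Fix $\delta=1/300$ and recall that $pl\le4$. By Chebyshev's inequality, $l|s|^2\le pl+\delta^2$ with probability $1-O(l)$. The matrix $\bar M-I$ is a sum of independent centered matrices of norm at most $l$, whose total variance is at most $lI$. The matrix Bernstein inequality (Tropp, 2012) gives
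$$
P(\|\bar M-I\|>\delta)\le2p\,e^{-\delta^2/(3l)}=O(l).
$$
Under (A), these bounds give (\ref{newton}) with $\theta_0=0$, because $\nabla J(0)=-s$.

Under (B), take $\theta_0=s$. Now $N\le\alpha\le4/l^2$, so the scalar Bernstein inequality gives $P(\max_i|s\cdot\bar g_i|>\delta)\le2Ne^{-\delta^2/(3l)}=O(l)$. Also,
$$
\nabla J(s)=\Big(\sum_i\frac{a_i\bar g_i\bar g_i^T}{1+s\cdot\bar g_i}-I\Big)s .
$$
Outside the exceptional events, $\sqrt l\,|\nabla J(s)|\le3\delta\sqrt5<1/36$.\hfill$\square$

\subsection{A standard form and its normalizing constant}

Let $\Omega=\sum_ia_iv_iv_i^T/w_i^2$, and set $g_i=\Omega^{-1/2}v_i/w_i$ and $y_i=w_ic_i$. A Cholesky factor may be used for the square root. Write
$$
M(x)=\sum_ix_ig_ig_i^T,\qquad b=\sum_ia_ig_i,\qquad h_i=|g_i|^2 .
$$
Then
\begin{equation}\label{standard}
M(a)=I,\qquad\sum_ia_ih_i=p,\qquad0<h_i\le\ell ,
\end{equation}
where (\ref{lev0}) allows us to take $\ell=9p/\alpha$ for nearly balanced data. The parameter space becomes $\mathcal P=\{y>0:\sum_iy_ig_i=b\}$, on which $\sum_iy_i$ is constant.

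Let $\gamma(x)=\prod_ix_i^{a_i-1}e^{-x_i}/\Gamma(a_i)$. Normalize Lebesgue measure $dy$ on the spaces $\{\sum_iy_ig_i=s\}$ so that $dx=dy\,ds$. The posterior density on $\mathcal P$ is
$$
\Pi(y)=\frac{(2\pi)^{p/2}\gamma(y)}{F},\qquad F=(2\pi)^{p/2}\int_{\mathcal P}\gamma(y)\,dy .
$$
From here through Theorem~\ref{general} we use only (\ref{standard}), so the results apply to other linear constraints as well.

Throughout, $t_i=\theta\cdot g_i$. Consider a map $x_i=y_ie^{f(t_i)}$ with $f'>0$. Then
\begin{equation}\label{jacobian}
dx=\Big(\prod_ie^{f(t_i)}\Big)\det\Big(\sum_iy_if'(t_i)g_ig_i^T\Big)\,dy\,d\theta .
\end{equation}
Indeed, $e^{-f(t_i)}dx_i=dy_i+y_if'(t_i)\,g_i\cdot d\theta$. Multiplying by $g_i$ and summing eliminates $dy$, so the rescaled differential is block triangular.

We also use the geometric Brascamp--Lieb inequality (Ball, 1989). If unit vectors $e_i$ and weights $\tau_i>0$ satisfy $\sum_i\tau_ie_ie_i^T=I$, then for nonnegative functions $f_i$,
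\begin{equation}\label{BL}
\int_{\mathbb R^p}\prod_if_i(e_i\cdot\xi)^{\tau_i}\,d\xi\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{\tau_i}.
\end{equation}
When all $a_i=1$, the approximation $F\approx1$ is the volume formula of Barvinok and Hartigan (2010). The upper bound below follows the argument of Barvinok and Rudelson (2022).

\begin{lemma}\label{constant}
If $\ell\le1/2$, then $e^{-4p\ell}\le F\le e^{2p\ell}$. Moreover, whenever $0\le u_i\le1/2$,
\begin{equation}\label{mgf}
F\int_{\mathcal P}e^{\sum_iu_i(y_i-a_i)}\Pi(y)\,dy\le\exp\Big\{2p\ell+\sum_ia_iu_i^2\Big\}.
\end{equation}
\end{lemma}

\noindent{\sc Proof:} Let $X_i$ be independent gamma variables with shapes $a_i$ and rates $1-u_i$. The characteristic function of $\sum_iX_ig_i$ has modulus at most $\prod_i\{1+(\xi\cdot g_i)^2\}^{-a_i/2}$. Apply (\ref{BL}) with $e_i=g_i/\sqrt{h_i}$ and $\tau_i=a_ih_i$. With $q=1/(2h)$, the bound $\Gamma(q+1/2)\le\sqrt q\,\Gamma(q)$ gives
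$$
\int_{\mathbb R}(1+hz^2)^{-1/(2h)}dz=\sqrt{2\pi q}\,\frac{\Gamma(q-1/2)}{\Gamma(q)}\le\frac{\sqrt{2\pi}}{1-h}.
$$
By Fourier inversion, the density of $\sum_iX_ig_i$ is at most $(2\pi)^{-p/2}e^{2p\ell}$ almost everywhere. Its version given by integrals over affine spaces is lower semicontinuous by Fatou's lemma, so the bound also holds at $b$. Undoing the change of rates and using $e^{-u}/(1-u)\le e^{u^2}$ proves (\ref{mgf}). The case $u=0$ is the upper bound on $F$.

For the lower bound, set $x_i=y_ie^{t_i}$. This maps $\mathcal P\times\mathbb R^p$ bijectively onto $(0,\infty)^N$, since $\theta$ must minimize the strictly convex and coercive function $\sum_i(x_ie^{-t_i}+a_it_i)$. Write $\psi(t)=e^t-1-t$. By (\ref{jacobian}) and $\sum_ia_it_i=\sum_iy_it_i$,
\begin{equation}\label{one}
1=\int_{\mathcal P}\gamma(y)\det M(y)\int_{\mathbb R^p}e^{-\sum_iy_i\psi(t_i)}\,d\theta\,dy .
\end{equation}
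For every $q>0$,
$$
\int_{\mathbb R}e^{-q\psi(z/\sqrt q)}dz=\sqrt q\,(e/q)^q\,\Gamma(q)\le\sqrt{2\pi(1+1/q)}.
$$
For $q\ge1/12$ this follows from Stirling's bound and $e^{1/(12q)}\le\sqrt{1+1/q}$. For smaller $q$ it follows from $\Gamma(1+q)\le1$ and $(e/q)^q\le2$.

Fix $y$, and put $M=M(y)$, $q_i=1/(g_i^TM^{-1}g_i)$, $e_i=\sqrt{q_i}M^{-1/2}g_i$ and $\tau_i=y_i/q_i$. By (\ref{BL}), the inner integral in (\ref{one}) is at most $(2\pi)^{p/2}(\det M)^{-1/2}\prod_i(1+1/q_i)^{\tau_i/2}$. Now $1/q_i=h_i/(e_i^TMe_i)$, and $z\mapsto\log(1+\ell/z)$ is convex. Hence
$$
\sum_i\tau_i\log(1+1/q_i)\le\sum_i\tau_i\,e_i^T\log(I+\ell M^{-1})e_i=\log\det(I+\ell M^{-1}).
$$
Thus (\ref{one}) gives $1\le F\int\det(M(y)+\ell I)^{1/2}\Pi(y)\,dy$. Finally,
$$
\det(M(y)+\ell I)\le e^{\tr M(y)-p+p\ell}=e^{p\ell+\sum_ih_i(y_i-a_i)} .
$$
The Cauchy--Schwarz inequality and (\ref{mgf}) with $u_i=h_i$ give $1\le Fe^{4p\ell}$.\hfill$\square$

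\section{Bayesian inference using least squares adjustments}

\subsection{Least squares adjustments}

\begin{definition}{\bf (Least squares adjustment)}
The adjustment of $x\in(0,\infty)^N$ is the pair $(y,\theta)$ given by
$$
\theta=M(x)^{-1}\Big(\sum_ix_ig_i-b\Big),\qquad y_i=x_i(1-t_i).
$$
\end{definition}

The vector $y$ minimizes $\sum_i(y_i-x_i)^2/x_i$ subject to $\sum_iy_ig_i=b$. Each pair with $y\in\mathcal P$ and $\max_it_i<1$ is the adjustment of exactly one $x$. By (\ref{jacobian}),
\begin{equation}\label{joint}
\gamma(x)\,dx=\gamma(y)\det M(x)\exp\Big\{-\sum_ia_i\log(1-t_i)-\sum_ix_it_i\Big\}\,dy\,d\theta .
\end{equation}

An informal calculation explains this choice. To second order the exponent is $-\theta^T(2M-I)\theta/2$, where $M=M(y)$. Integrating out $\theta$ then leaves a factor proportional to $\det M/\det(2M-I)^{1/2}$. This ratio is at least one, because $M^2-(2M-I)=(M-I)^2$. So the adjustment tends to oversample atypical copulas, which is the error that rejection can repair. To make this rigorous we must control the higher order terms and the nearly singular matrices $M$.

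We treat two regimes, with $\delta_0$ a sufficiently small absolute constant. Each has two tuning constants and a norm that dominates $\max_i|t_i|$:
\begin{itemize}
\item[(I)] $p\ell\le\delta_0$. Set $\zeta=1/120$, $\epsilon=1/100$ and $\|\theta\|_*=\sqrt\ell\,|\theta|$.
\item[(II)] $\min_ia_i\ge1$, $\ell\le\delta_0$ and $p\ell^2\le1$. Set $\zeta=\ell^2$, $\epsilon=\ell^{1/4}$ and $\|\theta\|_*=\max_i|t_i|$.
\end{itemize}

\subsection{The proposal distribution}

We give extra mass to vectors $x$ for which $M(x)$ is nearly singular. A \emph{trial} is a random procedure that either returns a vector $x$ or fails.

\begin{lemma}\label{envelope}
In either regime there is an explicit trial whose output has subprobability density $\gamma(x)\Phi(x)/H$, where $H\le2e^{5p\ell}$ and
\begin{equation}\label{Phi}
\Phi(x)\ge\prod_{k=1}^p\max\{1,\zeta/\mu_k\},
\end{equation}
with $\mu_1,\ldots,\mu_p$ the eigenvalues of $M(x)$. In regime (I), $H=2$.
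\end{lemma}

\noindent{\sc Proof:} We begin with regime (I). With $M=M(x)$, define
\begin{equation}\label{PhiI}
\Phi(x)=1+\frac{\zeta^pe^{\tr M}}{p!\,\pi^p}\int_{\mathbb C^p}|\xi|^{2p}e^{-\xi^*M\xi}d\xi
=1+\frac{e^{\tr M}}{\det M}\,\mathfrak h_p\Big(\frac\zeta{\mu_1},\ldots,\frac\zeta{\mu_p}\Big).
\end{equation}
Here $\mathfrak h_p$ is the sum of all monomials of degree $p$. The identity holds because $|\xi|^2$ has moment generating function $\prod_k(1-z/\mu_k)^{-1}$ under the normalized Gaussian weight. If every $\mu_k\ge\zeta$, then (\ref{Phi}) is trivial. Otherwise $\mathfrak h_p\ge1$, and (\ref{Phi}) follows from $e^{\tr M}\ge\prod_k\max\{\mu_k,\zeta\}$.

For $\xi\in\mathbb C^p\setminus\{0\}$, put $U=\ell|\xi|^2$ and
$$
\sigma_i=1-h_i+|\xi\cdot g_i|^2,\qquad
\omega_i=\log\sigma_i+2h_i-|\xi\cdot g_i|^2\,\frac{\log(1+U)}U .
$$
We have $|\xi\cdot g_i|^2\le U$ and $\sigma_i\ge(1-h_i)(1+|\xi\cdot g_i|^2)$. Concavity of the logarithm gives $0\le\omega_i\le1+\log(1+U)$. By (\ref{standard}),
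\begin{equation}\label{thin}
e^{-\sum_ia_i\omega_i}=e^{-2p}(1+U)^{1/\ell}\prod_i\sigma_i^{-a_i}.
\end{equation}
A beta integral shows that
\begin{align*}
W&:=\frac{e^{2p}\zeta^p}{p!\,\pi^p}\int_{\mathbb C^p}|\xi|^{2p}(1+U)^{-1/\ell}d\xi\\
&=e^{2p}\zeta^p\binom{2p-1}p\prod_{j=1}^{2p}\frac1{1-j\ell}\le(16e^2\zeta)^p\le1 .
\end{align*}

The trial is as follows. With probability $1/2$, draw $x$ from $\gamma$. With probability $W/2$, draw $\xi$ with density proportional to $|\xi|^{2p}(1+U)^{-1/\ell}$. Its direction is uniform, and $U$ is a ratio of independent gamma variables with shapes $2p$ and $1/\ell-2p$. Then, with probability (\ref{thin}), draw independent gamma variables $x_i$ with shapes $a_i$ and rates $\sigma_i$. In all other cases, fail. Given $\xi$, the density of these gamma variables is $\gamma(x)e^{\tr M-\xi^*M\xi}\prod_i\sigma_i^{a_i}$. So the output has density $\gamma\Phi/2$.

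In regime (II), define
$$
\Phi(x)=\prod_i\big\{1+2h_i(\zeta a_i/x_i)^{a_i/2}\big\},\qquad H=\int\gamma\Phi .
$$
Under $\gamma\Phi/H$ the coordinates are independent mixtures of two gamma distributions, with shapes $a_i$ and $a_i/2$. For a gamma variable $X$ with shape $a\ge1$, Stirling's bounds give $E(\zeta a/X)^{a/2}\le2(e\zeta/2)^{a/2}\le5\ell/2$. Since $\sum_ih_i\le p$, we get $H\le e^{5p\ell}$.

If $e_1,\ldots,e_p$ are orthonormal eigenvectors of $M(x)$, then $\mu_k$ is the average of the $x_i/a_i$ with weights $a_i(e_k\cdot g_i)^2$. The function $z\mapsto\log^+(\zeta/z)$ is convex, so
$$
\sum_k\log^+(\zeta/\mu_k)\le\sum_ia_ih_i\log^+(\zeta a_i/x_i).
$$
This implies (\ref{Phi}), because $\max\{1,z\}^{2h}\le1+2hz$ for $h\le1/2$.\hfill$\square$

\subsection{A lower bound at every point}

For $y\in\mathcal P$, let $S=(1+\epsilon)(M(y)+\epsilon I)^{-1}$. Let $\varphi_y$ be the density of $\theta=Sz$, where $z$ is standard normal in $\mathbb R^p$. If $\max_it_i<1$, set $x_i=y_i/(1-t_i)$ and
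$$
R(y,\theta)=\Phi(x)\det M(x)\det S\,\exp\Big\{\tfrac12|S^{-1}\theta|^2-\sum_ia_i\log(1-t_i)-\sum_ix_it_i\Big\}.
$$
Otherwise set $R(y,\theta)=0$. By (\ref{joint}), the adjusted output of a trial has subprobability density
\begin{equation}\label{density}
\frac FH\,\Pi(y)\,\varphi_y(\theta)\,R(y,\theta)
\end{equation}
on $\mathcal P\times\mathbb R^p$. The following lemma is the main step of the paper.

\begin{lemma}\label{key}
Let $r_0=e^{-1-256p\ell}$. In either regime, for every $y\in\mathcal P$ and $\theta$ drawn from $\varphi_y$,
$$
P\big(\|\theta\|_*\le1/2\ \text{and}\ R(y,\theta)\ge r_0\big)\ge1/4 .
$$
\end{lemma}

\noindent{\sc Proof:} Write $M=M(y)$, with eigenvalues $\mu_k$, and let $\Delta=S-I$ and $D=\tr\Delta^2$. Note that $MS=I-\epsilon\Delta$. Suppose that $\|\theta\|_*\le1/2$, and let
$$
T=\tfrac12\{\log R(y,\theta)+\log R(y,-\theta)\},\qquad x_i^\pm=y_i/(1\mp t_i).
$$
The terms that are odd in $\theta$ cancel in $T$. Since $x_i^+x_i^-\ge y_i^2$, the Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det M(x^+)\det M(x^-)\ge(\det M)^2$. The even parts of the two sums in $\log R$ satisfy
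$$
-\tfrac12\sum_ia_i\log(1-t_i^2)\ge\tfrac12|\theta|^2,\qquad
\sum_i\frac{y_it_i^2}{1-t_i^2}\le\theta^TM\theta+\tfrac43\sum_iy_it_i^4 .
$$
The quadratic terms combine into
$$
\tfrac12|z|^2+\tfrac12|\theta|^2-\theta^TM\theta
=\tfrac12|\Delta z|^2+\epsilon z^T(\Delta+\Delta^2)z\ge\tfrac12|\Delta z|^2+\epsilon z^T\Delta z .
$$

Next we bound $\log\det(MS)=\sum_k\log(1-u_k)$, where $1-u_k=(1+\epsilon)\mu_k/(\mu_k+\epsilon)$ and the $u_k$ are the eigenvalues of $\epsilon\Delta$. If $\mu_k\ge1$, then $u_k\le0$ and $-\log(1-u_k)-u_k\le u_k^2/2$. If $\mu_k<1$, then $0<u_k<1$ and $1-u_k\ge\mu_k$. In this case a comparison of power series gives
$$
-\log(1-u_k)-u_k\le u_k^2\Big(\frac12+\log\frac1{\mu_k}\Big)\le u_k^2\Big(\frac12+\log\frac2\zeta\Big)+\log^+\frac\zeta{2\mu_k}.
$$
Since $M(x^\pm)\preceq2M$, inequality (\ref{Phi}) shows that $\log\Phi(x^\pm)\ge\sum_k\log^+(\zeta/2\mu_k)$. Collecting these bounds,
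\begin{equation}\label{even}
T\ge\tfrac12|\Delta z|^2+\epsilon(z^T\Delta z-\tr\Delta)-\tfrac43\sum_iy_it_i^4-\epsilon^2\Big(\frac12+\log\frac2\zeta\Big)D .
\end{equation}

We claim that each of the following events fails with probability at most $1/8$.

(a) $|\Delta z|^2\ge D/200$. If $D>0$, then $Ee^{-q|\Delta z|^2}\le(2qD)^{-1/2}$. Taking $q=100/D$ bounds the failure probability by $\sqrt{e/200}<1/8$.

(b) $|z^T\Delta z-\tr\Delta|\le4\sqrt D$. This is Chebyshev's inequality, since the variance is $2D$.

(c) $\sum_iy_it_i^4\le192(p\ell+\ell D/\epsilon^2)$. Write $S=S_1+S_2$, where $S_2$ is the positive part of $\Delta$. Then $\|S_1\|\le1$ and $S_1^2M\preceq I$, because $(1+\epsilon)^2\mu\le(\mu+\epsilon)^2$ for $\mu\ge1$. Also $\|S_2\|\le1/\epsilon$ and $\tr(S_2^2M)\le D$, because $S_2$ vanishes where $\mu_k\ge1$. Therefore
$$
E\sum_iy_it_i^4=3\sum_iy_i|Sg_i|^4\le24\ell\sum_{j=1}^2\|S_j\|^2\tr(S_j^2M)\le24(p\ell+\ell D/\epsilon^2),
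$$
and Markov's inequality applies.

(d) $\|\theta\|_*\le1/2$. We have $\|S\|\le2/\epsilon$. In regime (I), Markov's inequality bounds the failure probability by $16p\ell/\epsilon^2$. In regime (II) it is at most
$$
\sum_i2e^{-\epsilon^2/(32h_i)}\le2p\ell^{-1}e^{-1/(32\sqrt\ell)}\le2\ell^{-3}e^{-1/(32\sqrt\ell)},
$$
since $\sum_ih_i\le p$ and $h^{-1}e^{-\epsilon^2/(32h)}$ increases on $(0,\ell]$. Both bounds are below $1/8$ for small $\delta_0$.

For small $\delta_0$ we also have $\epsilon\le1/100$ and
$$
256\ell/\epsilon^2+\epsilon^2\{1/2+\log(2/\zeta)\}\le1/800
$$
in both regimes. On the intersection of (a)--(d), inequality (\ref{even}) then gives
$$
T\ge D/800-4\epsilon\sqrt D-256p\ell\ge-3200\epsilon^2-256p\ell\ge\log r_0 .
$$
So with probability at least $1/2$, one of $\theta$ and $-\theta$ belongs to the event in the statement. They have the same distribution, which completes the proof.\hfill$\square$

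\subsection{An exact algorithm and an automatic MCMC algorithm}

Let $\chi(\theta)=\min\{1,(3-4\|\theta\|_*)^+\}$, which equals one for $\|\theta\|_*\le1/2$ and zero for $\|\theta\|_*\ge3/4$. By Lemma~\ref{key},
$$
\beta(y)=\int\chi(\theta)\min\{1,R(y,\theta)/r_0\}\,\varphi_y(\theta)\,d\theta\ge1/4 .
$$
We cannot evaluate $\beta(y)$, but one draw from $\varphi_y$ produces a coin with this success probability. That suffices, by a use of Bernoulli factories in the spirit of Lee et al. (2014). Huber (2016) showed that if $K>1$ and $Kq\le1-\delta$, with $K$ and $\delta$ known, then a coin of probability $Kq$ can be produced from at most $9.5K/\delta$ coins of probability $q$ on average.

Take $q=1-\beta(y)$, $K=7/6$ and $\delta=1/8$. Draw $j\ge0$ with probability $(1/7)(6/7)^j$, and declare success if $j$ coins of probability $Kq$ all succeed. The success probability is
$$
\frac17\sum_{j\ge0}\{1-\beta(y)\}^j=\frac1{7\beta(y)},
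$$
and the expected number of draws from $\varphi_y$ is bounded uniformly in $y$.

The exact algorithm repeats the following round until it returns a value:
\begin{enumerate}
\item[a)] Run the trial of Lemma~\ref{envelope}. If it does not fail, compute the adjustment $(y,\theta)$.
\item[b)] Continue with probability $\chi(\theta)\min\{1,r_0/R(y,\theta)\}$, read as zero when $\chi(\theta)=0$.
\item[c)] Return $y$ with probability $1/\{7\beta(y)\}$.
\end{enumerate}

There is also a Markov chain that does not use $r_0$. From $y$, draw $\theta$ from $\varphi_y$, run a trial, and adjust its output to $(y',\theta')$. If the trial succeeds and $y'\in\mathcal P$, move to $y'$ with probability $\min\{1,R(y,\theta)/R(y',\theta')\}$. Otherwise stay at $y$.

\begin{theorem}\label{general}
Assume (\ref{standard}) and regime (I) or (II).
\begin{itemize}
\item[(i)] The exact algorithm returns a draw from $\Pi$. Each round succeeds with probability at least $e^{-265p\ell}/40$ and evaluates $R$ an expected $O(1)$ times.
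\item[(ii)] The Markov chain is reversible with respect to $\Pi$. From every $y\in\mathcal P$, its total variation distance to $\Pi$ after $k$ steps is at most $(1-e^{-265p\ell}/90)^k$.
\end{itemize}
\end{theorem}

\noindent{\sc Proof:} Multiply (\ref{density}) by the probability in step b) and integrate over $\theta$. The result is $(Fr_0/H)\Pi(y)\beta(y)$. After step c), a round returns $y$ with density $\{Fr_0/(7H)\}\Pi(y)$. Lemmas~\ref{constant} and~\ref{envelope} give $Fr_0/H\ge e^{-265p\ell}/(2e)$, which proves (i).

By (\ref{density}), the accepted moves of the chain have transition density
$$
\frac FH\,\Pi(y')\iint\min\{R(y,\theta),R(y',\theta')\}\,\varphi_y(\theta)\varphi_{y'}(\theta')\,d\theta\,d\theta' .
$$
The double integral is symmetric in $y$ and $y'$, which gives reversibility. By Lemma~\ref{key} it is at least $r_0/16$. Doeblin's minorization argument proves (ii).\hfill$\square$

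\begin{theorem}\label{explicit}
Assume (A) or (B), let the data be nearly balanced, and suppose that $\lambda$ has been computed. Then all $N$ cell probabilities of an exact posterior draw can be generated in $O(d^2N+p^3)$ expected operations. The Markov chain has the same cost per step, and reaches total variation distance $\eta<1/2$ in $O(\log(1/\eta))$ steps from any grid-uniform copula with positive cell probabilities.
\end{theorem}

\noindent{\sc Proof:} Take $\ell=9p/\alpha$. Condition (A) gives regime (I). Condition (B) gives $a_i\ge1$, $p\ell\le36$ and $\ell\le18/\sqrt N$, and hence regime (II). In both cases $p\ell$ is bounded, and Theorem~\ref{general} applies. Each $v_i$ has at most $d+1$ nonzero entries, so $M(x)$ and all the $h_i$ and $t_i$ cost $O(d^2N+p^3)$ operations. Inverses, determinants and characteristic polynomials cost $O(p^3)$. The value of $\mathfrak h_p$ is obtained from a characteristic polynomial by inverting a power series.\hfill$\square$

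\subsection{The marginal version of the model}

We now run the exact algorithm without listing the cells. We generate the gamma variables on demand, as in retrospective sampling (Papaspiliopoulos and Roberts, 2008). We decide each coin from shrinking intervals, as in the series method (Devroye, 1986).

\begin{theorem}\label{marginal}
Assume $\alpha\ge K_0p^2$ and let the data be nearly balanced. There is an algorithm, with expected cost polynomial in $\alpha$, $n$, $d$ and $m$, that generates an implicit representation of a copula $C$ having exactly the posterior distribution. From this representation:
\begin{itemize}
\item[(i)] conditionally independent observations from $C$ can be generated exactly, each at polynomial expected cost;
\item[(ii)] for any given $u\in[0,1]^d$, the value $C(u)$ can be computed within $2^{-k}$, at an expected cost polynomial in $k$ and the same parameters.
\end{itemize}
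The polynomials are universal. In particular, for $\alpha=K_0p^2$, the joint posterior predictive distribution can be simulated exactly at an expected cost per observation that is polynomial in $n$, $d$ and $m$.
\end{theorem}

\noindent{\sc Proof:} We use regime (I) with $\ell=9p/\alpha$.

\emph{Deterministic sums.} Let $f_i$ be a linear function of $v_i$ with values in $[A/16,4A]$. For a uniformly chosen cell, $f_i$ is a sum of $d$ independent variables with $m$ values each. Its first $k$ moments are obtained in polynomial time by binomial convolution, also when one or two coordinates of the cell are fixed. The Taylor series of $\log f$, $1/f$ and $1/f^2$ about the midpoint of $[A/16,4A]$ converge geometrically on that interval. Adding the $n$ terms due to the data, we can compute
\begin{equation}\label{sums}
\sum_ia_i\log f_i,\qquad\sum_ia_iv_i/f_i,\qquad\sum_ia_iv_iv_i^T/f_i^2
\end{equation}
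within $2^{-k}$ in polynomial time.

The vector $\lambda$ minimizes $\lambda\cdot\bar v-\sum_ia_i\log(\lambda\cdot v_i)$ over $\{A/4\le\lambda\cdot v_i\le2A\text{ for all }i\}$. This region has an explicit separation oracle, since the extremes of $\lambda\cdot v_i$ are found one coordinate at a time. It has polynomially bounded radius and contains a ball of radius $A/(2\sqrt{d+1})$. On it the Hessian is at least $\alpha(2A)^{-2}\Omega_0$, and $\|\Omega_0^{-1}\|$ is polynomial in $d$ and $m$. The ellipsoid method (Gr\"otschel et al., 1988) therefore computes $\lambda$ within $2^{-k}$ in polynomial time. The same then holds for $\Omega$, $b$ and any individual $g_i$.

\emph{Random sums.} In both branches of the trial, $x_i=x_i^0/\sigma_i$, where $x^0$ has density $\gamma$ and is independent of $\xi$, and $1/2\le\sigma_i\le1+U$. In the first branch we set $\sigma_i=1$ and $U=0$. By Sethuraman (1994),
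$$
x_i^0=G\sum_{j\ge1}P_j\,\mathbf 1\{I_j=i\}.
$$
Here $G$ is gamma with shape $A$, the $P_j$ are stick-breaking weights built from Beta$(1,A)$ variables, and the $I_j$ are i.i.d. cells with probabilities $a_i/A$, these three ingredients being independent. Each $I_j$ is a uniform cell or the cell of a random observation, so it costs $O(d)$. We generate terms only when they are needed, and store them. The weight not yet generated is always known. The number $Q_r$ of terms needed to bring it below $e^{-r}$ is one plus a Poisson process of rate $A$ evaluated at $r$. Let
$$
L=\log(2+G)+\log(2+U)+\log^+\|M(x^0)^{-1}\|+\sup_{r=1,2,\ldots}Q_r/r .
$$
Every fixed moment of $L$ is polynomial in $A$. This is clear for the first term. For the second, $EU^2=O(1)$ since $p\ell\le\delta_0$. For the third, (\ref{Phi}) gives $\zeta E\|M(x^0)^{-1}\|\le\int\gamma\Phi\le2$. For the last, apply Doob's inequality to the reverse martingale $(Q_r-1)/r$.

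Call a quantity \emph{tractable} if, for each $k$, an interval of length $2^{-k}$ containing it can be found at a cost polynomial in $k$, $L$, $A$, $d$ and $m$. In step c) we also allow dependence on $|z|$, for the normal vector $z$ being used. Truncating $\sum_ix_if(i)$ after $Q_r$ terms causes an error of at most $2Ge^{-r}\max|f|$. Hence $M(x)$ and $\sum_ix_ig_i$ are tractable. The eigenvalues of $M(x)$ lie between $e^{-L}$ and $2e^L$, and refining the approximation certifies its smallest eigenvalue up to a factor of two. So $M(x)^{-1}$, $\log\det M(x)$, $\theta$ and $\chi(\theta)$ are tractable. So is $\log\Phi(x)$, by (\ref{PhiI}): multiplying each argument of $\mathfrak h_p$ by a factor in $[e^{-\delta},e^\delta]$ changes $\log\mathfrak h_p$ by at most $p\delta$.

If the interval found for $\chi(\theta)$ contains zero, it also encloses the probability in step b). Otherwise $|t_i|<3/4$ for all $i$. Then $M(y)$ is tractable and lies within constant factors of $M(x)$. Also $w_i(1-t_i)$ is linear in $v_i$ with values in $[A/16,4A]$, so $\sum_ia_i\log(1-t_i)$ is tractable by (\ref{sums}). Thus $\log R(y,\theta)$ is tractable. The probability in step b) is a Lipschitz function of $\chi(\theta)$ and $\log R(y,\theta)$, so it is tractable too. The same argument applies to each coin in step c), with a new value $\theta'=Sz$ and the vector $y_i/(1-\theta'\cdot g_i)$.

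\emph{Exact coins.} To flip a coin with tractable probability, draw a uniform variable and increase $k$ until that variable lies outside the $k$th interval. The outcome is exact. Stage $k$ is inconclusive with conditional probability at most $2^{-k}$, so the expected cost is polynomial in $L$, $A$, $d$ and $m$. For the coin (\ref{thin}), let $\bar\omega=1+\log(1+U)$ and draw a Poisson$(A\bar\omega)$ number of cells with probabilities $a_i/A$. Mark each with the tractable probability $\omega_i/\bar\omega$. No cell is marked with probability exactly $e^{-\sum_ia_i\omega_i}$.

Given the randomness of the trial, step c) uses an expected $O(1)$ independent coins. By Wald's identity and the moment bounds on $L$, a round has polynomial expected cost. Rounds are independent and succeed with probability bounded below, so the same holds for the whole algorithm. Every decision agrees with that of the exact algorithm. By Theorem~\ref{general}, the accepted cell probabilities
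$$
c_i=x_i^0(1-t_i)/(\sigma_iw_i)
$$
have the posterior distribution.

\emph{Using the draw.} For (i), select $j$ with probability $P_j$. This takes a uniform variable $V$ and at most $L\lceil\log(1/V)\rceil$ terms. Keep the cell $i=I_j$ with the tractable probability $A(1-t_i)/(8\sigma_iw_i)$, which lies between $1/\{48(1+U)\}$ and $1$, and repeat until a cell is kept. That cell has law $(c_i)$, and we return a uniform point in it. For (ii), $C(u)=\sum_ic_if(i)$, where $f(i)\in[0,1]$ is the fraction of $B_i$ lying below $u$, so $C(u)$ is tractable. Conditioning a round on acceptance multiplies expectations by at most a constant. The moment bounds on $L$ and $U$ therefore give polynomial expected costs in both cases.\hfill$\square$

\section{Illustrations}

\subsection{Estimation in high dimensions}

We check that a prior satisfying (A) is overcome by a sample of polynomial size. Let $C_{*,\rho}$ be the grid-uniform copula with the same cell probabilities as $C_*$.

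\begin{theorem}
Assume (A). Let the data be an i.i.d. sample of size $n\ge1$ from any copula $C_*$, and let $C$ be a posterior draw. Then
$$
E\sup_{u\in[0,1]^d}|C(u)-C_{*,\rho}(u)|=O\Big(\sqrt{\frac pn}+\frac\alpha n+\frac p\alpha\Big).
$$
\end{theorem}

\noindent{\sc Proof:} Both functions are multilinear on each cell, so it suffices to consider the $N$ lower orthants determined by the grid. Note that $\log N\le p$. The failure of (\ref{newton}) with $\theta_0=0$ contributes $O(p/\alpha)$, so assume that it holds.

Let $B$ be one of these orthants or its complement, and let $\kappa=\sqrt{pA}$. Apply Lemma~\ref{constant} with $u_i=\kappa\mathbf 1\{B_i\subset B\}/w_i$. The posterior mean of $\exp\{\kappa\sum_{B_i\subset B}(c_i-\hat c_i)\}$ is at most $e^{6p\ell+4p}$. By Jensen's inequality, the expected maximum discrepancy between $c$ and $\hat c$ over these $2N$ sets is $O(\sqrt{p/A})$.

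In the notation of Lemma~\ref{balance}, strong convexity gives $|\hat\theta|\le9|s|/2$. Stationarity gives $A\sum_i\hat c_i(\hat\theta\cdot\bar g_i)^2=\hat\theta\cdot s$. Hence
$$
\sum_i|\hat c_i-a_i/A|=\sum_i\hat c_i|\hat\theta\cdot\bar g_i|\le3|s|/\sqrt A,
$$
which contributes $O(\sqrt{p/A})$ in expectation. The vector $a/A$ is within total variation distance $\alpha/A$ of the empirical cell frequencies. By Hoeffding's inequality, the expected maximum error of those frequencies over the orthants is $O(\sqrt{p/n})$.\hfill$\square$

For $\alpha=K_0p^2$ the bound is $O(\sqrt{p/n}+p^2/n+1/p)$, which is small when $p$ is large and $n$ is much larger than $d^2m^2$. The flat prior, in contrast, carries the weight of $m^d$ observations.

\subsection{Comparison with existing approaches}

For $d=2$ and $\alpha=N$ we recover the flat prior of Guillotte and Perron (2012). For all large $m$ and nearly balanced data, Theorem~\ref{explicit} gives independent exact posterior draws at expected cost $O(m^3)$ each, once $\lambda$ is known, however strong the dependence. With no data, $w_i=A$ and no optimization is needed. The array $(mc_i)$ is then an exactly uniform doubly stochastic matrix, the distribution studied by Chatterjee et al. (2010). For $d\ge3$ we have $p^3\le27N$, so under the same hypotheses the cost is within a factor $O(d^2)$ of the cost of writing down the answer.

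The chain of rectangle exchanges cannot in general satisfy a bound like that of Theorem~\ref{general}(ii). On the $2\times2\times2$ grid, consider two opposite corner cells. Every two-dimensional slice contains just one of them. An exchange must therefore take mass from one of the other six cells, and can at most double their total mass. So no finite mixing bound holds uniformly over positive starting points. The copula with mass $1/2$ on each of the two corners admits no nontrivial exchange at all. This also shows that the connectivity statement in Theorem 2 of Kuschinski and Jara (2021) needs a restriction when $d=3$.

\section{Concluding remarks}

For nearly balanced data, a symmetric Dirichlet prior with precision a sufficiently large multiple of $d^2m^2$ can be restricted to grid-uniform copulas while keeping conjugacy, exact simulation, and a predictive sampler of polynomial cost in the dimension. Theorem~\ref{general} does not use the geometry of the grid. It applies to any Dirichlet distribution under linear constraints that falls in regime (I) or (II).

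Several limitations remain. The constants are large and have not been optimized, and we report no numerical experiments. The Markov chain, which avoids the conservative threshold $r_0$, is the more natural candidate for implementation. Our costs count real operations rather than bits. The marginal distributions are treated as known or are removed by ranks, and we have not analyzed a sampler that also updates them. The squared-$L_2$ and conditional autoregressive priors of Kuschinski and Jara (2021) are covered only in their flat limit. Finally, we do not know whether exact simulation at polynomial cost is possible when $\alpha$ is of smaller order than $p^2$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Ball, K. (1989). Volumes of sections of cubes and related problems. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, pages 251--260. Springer.

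Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. {\em Advances in Applied Mathematics}, 45:252--289.

Barvinok, A. and Rudelson, M. (2022). A quick estimate for the volume of a polyhedron. arXiv:2112.06322.

Bornn, L., Shephard, N., and Solgi, R. (2019). Moment conditions and Bayesian non-parametrics. {\em Journal of the Royal Statistical Society, Series B}, 81:5--43.

Chatterjee, S., Diaconis, P., and Sly, A. (2010). Properties of uniform doubly stochastic matrices. arXiv:1010.6136.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. {\em Annals of Mathematical Statistics}, 11:427--444.

Devroye, L. (1986). {\em Non-Uniform Random Variate Generation}. Springer.

Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). {\em Geometric Algorithms and Combinatorial Optimization}. Springer.

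Gu, A., Shi, B., Tian, K., and Yang, H. (2026). Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

Guillotte, S. and Perron, F. (2012). Bayesian estimation of a bivariate copula using the Jeffreys prior. {\em Bernoulli}, 18:496--519.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. {\em Combinatorics, Probability and Computing}, 25:577--591.

Kessler, D. C., Hoff, P. D., and Dunson, D. B. (2015). Marginally specified priors for non-parametric Bayesian estimation. {\em Journal of the Royal Statistical Society, Series B}, 77:35--58.

Kuschinski, N. and Jara, A. (2021). Grid-uniform copulas and rectangle exchanges: Bayesian model and inference for a rich class of copula functions. arXiv:2109.03768.

Lee, A., Doucet, A., and \L atuszy\'nski, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

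Lindqvist, B. H. and Taraldsen, G. (2005). Monte Carlo conditioning on a sufficient statistic. {\em Biometrika}, 92:451--464.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\em Random Structures \& Algorithms}, 30:307--358.

Ning, S. and Shephard, N. (2018). A nonparametric Bayesian approach to copula estimation. {\em Journal of Statistical Computation and Simulation}, 88:1081--1105.

OpenAI (2026). Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math.

Papaspiliopoulos, O. and Roberts, G. O. (2008). Retrospective Markov chain Monte Carlo methods for Dirichlet process hierarchical models. {\em Biometrika}, 95:169--186.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. {\em Statistica Sinica}, 4:639--650.

Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. {\em Publications de l'Institut de Statistique de l'Universit\'e de Paris}, 8:229--231.

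Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12:389--434.

\endgroup
\end{document}
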